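\documentclass[11pt,a4paper]{llncs}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{enumerate}

\newcommand{\lfp}{\operatorname{\sf lfp}}
\newcommand{\gfp}{\operatorname{\sf gfp}}
\newcommand{\tp}{\operatorname{\sf tp}}
\newcommand{\GL}{\operatorname{GL}}
\newcommand{\CGL}{\operatorname{CGL}}
\newcommand{\goal}{\mathit{goal}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\pagestyle{plain}

\title{Eliminating Negation from Homomorphism-Preserved Monadic Programs
over Finite Structures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\institute{}

\maketitle

\begin{abstract}
The well-founded semantics rests on least models of definite programs, and
Hitzler's maximally circular variant rests on greatest supported models. We
ask what negation adds to these two kinds of recursion, for Boolean queries
on finite structures that are preserved under homomorphisms. We prove that
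every such query definable in monadic fixed-point logic without parameters
is defined by a negation-free monadic program with nested least and greatest
fixed points. This is a counterpart of Rossman's preservation theorem for a
logic with recursion. If the query is defined by truth in the well-founded
model of a function-free monadic program, then least fixed points suffice.
The mirror image of this statement for the maximally circular semantics is
false, and both theorems fail for predicates of unrestricted arity.
\end{abstract}

\section{Introduction}

Most declarative semantics for logic programs with negation are built on top
of a semantics for definite programs. The well-founded semantics
\cite{GRS91}, for example, is obtained by computing least models in
alternation \cite{Gel93}. Hitzler and Wendt \cite{HW05} described it,
together with the Fitting semantics \cite{Fit85} and others, by means of
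level mappings. Hitzler \cite{Hit05} then showed that the construction also
works if one starts from the greatest supported model, that is, if circular
support is resolved in favour of truth. He put the resulting \emph{maximally
circular well-founded} (\emph{maxwf}) semantics forward as a formal
counterpart of the usual one, without claiming a role of its own for it.

These results lead from definite programs to programs with negation. To
understand what each semantics contributes, one would also like to go back:
when can negation be removed? If programs are read as queries on finite
databases, there is an obvious necessary condition, namely that the query be
preserved under homomorphisms. Rossman \cite{Ros08} proved that this
condition is sufficient for first-order queries, which have negation but no
recursion. Feder and Vardi \cite{FV03} proved it sufficient for programs
which negate input relations only. When recursion and negation interact it
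is no longer sufficient, as Dawar and Kreutzer \cite{DK08} showed in answer
to a question of Atserias.

We will see that it is sufficient for monadic recursion, provided that the
preference for truth is admitted next to the preference for falsehood. Let
$Q$ be a Boolean query on finite relational structures which is preserved
under homomorphisms.
\begin{enumerate}[(A)]
\item If $Q$ is definable in monadic fixed-point logic without parameters,
then $Q$ is defined by a monadic definite program with nested least and
greatest fixed points (Theorem \ref{theo:main}).
\item If $Q$ is defined by truth in the well-founded model of a
function-free monadic normal program, then $Q$ is defined by the least model
of a monadic definite program (Theorem \ref{theo:wf}).
\end{enumerate}
The converses are easy, so both results are exact characterizations. The
logic in (A) contains all of first-order logic, with input relations of any
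arity, and it expresses the Fitting, well-founded and maxwf semantics of
monadic programs. Thus greatest fixed points are precisely what has to be
added to monadic Datalog in order to obtain a preservation theorem for it.
Result (B) shows that the two preferences are nevertheless not on a par,
since its analogue for the maxwf semantics fails. We also show that neither
result extends to predicates of unrestricted arity.

The proof of (A) has two parts. In the first, we glue copies of small
structures together at single points, so regularly that a monadic induction
cannot distinguish points with the same label. This turns a fixed-point
property of the glued structure into a first-order property of one piece,
to which a sharp form of Rossman's theorem applies. Afterwards only formulas
with one free variable are negated. The second part removes these negations
by tree automata, and uses level mappings to return from infinite trees to
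finite structures.

Section \ref{sec:prelim} fixes notation and states the results we rely on.
Sections \ref{sec:unary} and \ref{sec:main} contain the two parts of the
proof of (A). Section \ref{sec:wf} proves (B) and gives the examples which
delimit both theorems. Earlier work is discussed in Section
\ref{sec:related}.

\section{Preliminaries and Notation}\label{sec:prelim}

Throughout, $\sigma$ is a finite set of relation symbols of positive arity,
and structures are nonempty. We write $A\to B$ if there is a homomorphism
from $A$ to $B$. A \emph{query} is an isomorphism-closed class $Q$ of finite
$\sigma$-structures. It is \emph{preserved} (\emph{under homomorphisms}) if
$A\in Q$ and $A\to B$ imply $B\in Q$ for finite $B$. By $\tp_q(A,a)$ we
denote the first-order type of quantifier rank $q$ of $a$ in $A$, and
$A\equiv_q B$ means that $A$ and $B$ satisfy the same sentences of rank $q$.
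Distances in a structure refer to its Gaifman graph.

A (\emph{normal}) \emph{program} is a finite set of clauses without function
symbols or constants. Heads are atoms with \emph{intensional} predicates,
which are not in $\sigma$ and include a nullary predicate $\goal$. Bodies
are conjunctions of literals over $\sigma$, equality, and the intensional
predicates. A program is \emph{definite} if it contains neither negation nor
equality, and \emph{monadic} if all intensional predicates have arity at
most one. Variables range over the universe of the input structure.

Fix a program $P$ and a finite structure $A$. For sets $I,J$ of intensional
ground atoms, let $T_P(I,J)$ consist of the heads of those ground clauses
whose extensional literals hold in $A$, whose positive intensional body
atoms are in $I$, and whose negated intensional body atoms are not in $J$.
Put
$$\GL_P(J)=\lfp\, T_P(\cdot,J),\qquad \CGL_P(J)=\gfp\, T_P(\cdot,J).$$
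Both operators are antitonic. In the \emph{well-founded model} the true
atoms are those in $\lfp(\GL_P^2)$, and the false atoms are those outside
$\gfp(\GL_P^2)$ \cite{Gel93}. The \emph{maxwf model} is obtained in the same
way from $\CGL_P$ \cite{Hit05}. Under any semantics, the query
\emph{defined} by $P$ consists of the finite structures in which $\goal$ is
true.

A \emph{prioritized} program is a definite program with a natural number
$\Omega(p)$, the \emph{priority}, attached to each intensional predicate
\cite{CMNPW98}. An atom is true if it has a possibly infinite proof tree in
which, on every infinite branch, the largest priority that occurs infinitely
often is even. This is the usual description of nested fixed points, least
ones for odd and greatest ones for even priorities \cite{EJ91}. If all
priorities are odd we obtain the least model, and if all are even we obtain
the greatest supported model.

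\emph{Monadic fixed-point logic without parameters}, MLFP, extends
first-order logic by unary predicate variables and by the least and greatest
fixed-point formulas $[\mu Ux.\varphi](y)$ and $[\nu Ux.\varphi](y)$. Here
$U$ occurs only positively in $\varphi$, and $x$ is the only free individual
variable of $\varphi$. Other predicate variables may be free in $\varphi$,
so fixed points can be nested arbitrarily. After negations have been pushed
inwards, a sentence is assembled, by substitution and fixed points, from
finitely many first-order formulas $\theta(x,\bar U)$ which are positive in
$\bar U$. We call these its \emph{steps}; the variable $x$ need not occur in
them. Simultaneous fixed points can be replaced by nested ones. Hence MLFP
expresses the query of each prioritized monadic program. It also expresses
that $\goal$ is true, false or undefined in the Fitting, well-founded or
maxwf model of a monadic normal program.

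The \emph{unary negation formulas}, or \emph{UN formulas}, are first-order
formulas with at most one free variable $x$. They are generated from the
atoms $U(x)$ by Boolean combinations and by forming
$$\exists\bar y\,\bigl(\gamma\wedge\chi_1(z_1)\wedge\dots\wedge
\chi_m(z_m)\bigr),$$
where $\gamma$ is a conjunction of $\sigma$-atoms, the $\chi_i$ are UN
formulas, and all variables displayed or occurring in $\gamma$ are among
$x,\bar y$. Empty conjunctions and empty tuples $\bar y$ are allowed.

\subsection*{Some Results}

A formula $\chi(x)$ is \emph{$r$-local} if its quantifiers are restricted to
the elements at distance at most $r$ from $x$. The following is due to
Gaifman \cite{Gai82}.

\begin{theorem}\label{theo:gaifman}
Every first-order formula $\theta(x)$ is equivalent to a Boolean combination
of local formulas and of sentences which assert, for some $r$ and $s$, that
an $r$-local formula holds of $s$ elements at pairwise distance greater than
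$2r$.
\end{theorem}

A finite structure $D$ has \emph{tree-depth} at most $d$ if there is a
rooted forest on its universe, with at most $d$ nodes on each branch, such
that each tuple of each relation lies on one branch. This property passes to
substructures. For such $D$ and $x\in D$, the existence of a homomorphism
from $D$ which sends $x$ to a given element is expressed by a conjunctive
query of quantifier rank at most $d$. Over a fixed signature there are only
finitely many such queries up to equivalence. We need the equi-rank form
\cite{Ros25} of Rossman's preservation theorem \cite{Ros08}. What matters
for us is that its bound does not grow when unary predicates are added.

\begin{theorem}\label{theo:rossman}
Let $\cK$ be a class of finite structures over a finite relational signature
which is preserved under homomorphisms and closed under $\equiv_d$. Then for
every $A\in\cK$ there is $D\in\cK$ of tree-depth at most $d$ with $D\to A$.
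\end{theorem}

The next result is due to ten Cate and Segoufin \cite{CS13}.

\begin{theorem}\label{theo:fmp}
Every satisfiable UN sentence has a finite model.
\end{theorem}

A \emph{tree} is a map from $\Delta^*$ to a finite set of labels, where
$\Delta$ is a finite alphabet. It is \emph{regular} if it has finitely many
distinct subtrees. MSO denotes monadic second-order logic, which contains
MLFP. Part (i) below is Rabin's theorem, see \cite{Tho97}. Part (ii) is the
description of definable relations from \cite{LS87}; it applies to regular
trees because their labels are definable.

\begin{theorem}\label{theo:rabin}
\begin{enumerate}[(i)]
\item An MSO-definable set of trees is accepted by a nondeterministic parity
tree automaton. If it is nonempty, it contains a regular tree.
\item If a binary relation $R$ is MSO-definable in a regular tree, then
there is a morphism $h$ from $\Delta^*$ to a finite monoid such that, for
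words $u,v$ without a common first letter, the truth of $R(wu,wv)$ depends
only on $h(w)$, $h(u)$ and $h(v)$.
\end{enumerate}
\end{theorem}

\section{Reduction to Unary Negation}\label{sec:unary}

The aim of this section is to show that the steps of a preserved MLFP
sentence can be taken to be UN formulas. We begin with the gluing
construction.

\begin{definition}\label{def:patch}
A \emph{stock} is a finite nonempty set $\cF$ of finite $\sigma$-structures
$X$, each with a map $\lambda_X$ from $X$ to a set of \emph{labels}. Let $V$
be the set of labels that occur, and let $n\geq 4$. The bipartite multigraph
$H$ has the vertices $a\in V$ and $(X,i)\in\cF\times\{1,\dots,n\}$, and for
each $x\in X$ it has an edge named $x$ between $(X,i)$ and $\lambda_X(x)$.
Take a finite covering $\hat H$ of $H$ of girth greater than $n$, in which
each vertex of $H$ has preimages in at least $n$ components.

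The vertices of $\hat H$ over $V$ are called \emph{points}, and $\lambda$
denotes their projection to $V$. For a vertex over $(X,i)$, the edge names
identify its neighbours with the elements of $X$. We place a copy of $X$ on
these neighbours and call it a \emph{piece}. The union $M$ of all pieces is
an \emph{$n$-patchwork} of $\cF$.
\end{definition}

Patchworks exist, because every finite multigraph has finite coverings of
arbitrarily large girth, and we can take $n$ disjoint copies of one. They
have the following properties.
\begin{enumerate}[(Pi)]
\item Two distinct points lie in at most one common piece. If
$\lambda(v)=\lambda_X(x)$, then $v$ is the copy of $x$ in $n$ different
pieces.
\item If all $\lambda_X$ are homomorphisms to a structure $A$, then so is
$\lambda$.
\item If every member of $\cF$ has a label-preserving homomorphism to a
member of $\cF'$, then for every $n$-patchwork $M'$ of $\cF'$ there is an
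$n$-patchwork $M$ of $\cF$ with $M\to M'$.
\end{enumerate}
Only (Piii) needs an argument. The given homomorphisms induce a graph
morphism $H\to H'$. The fibre product $H\times_{H'}\hat H'$ is a finite
covering of $H$, and we choose $\hat H$ as a covering of it. The resulting
morphism $\hat H\to\hat H'$ maps each piece into a piece by one of the given
homomorphisms.

Let $q$ be a number and $\bar U$ a tuple of subsets of $V$. We define
colourings of $V$ by
\begin{align*}
c_0(a)&=\{i\mid a\in U_i\},\\
c_{j+1}(a)&=\{\tp_q(X,c_j\circ\lambda_X,x)\mid X\in\cF,\ \lambda_X(x)=a\},
\end{align*}
where colours are treated as unary predicates. Then $c_{j+1}(a)$ determines
$c_j(a)$, and $c_j$ takes its values in a finite set which depends neither
on $V$ nor on $\cF$.

\begin{lemma}\label{lem:types}
For any finite set of first-order formulas $\theta(x,\bar U)$ there are
$q,m,n$ with the following property. The truth value of
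$\theta(v,\lambda^{-1}\bar U)$ in an $n$-patchwork is a function of
$c_m(\lambda(v))$ and of the range of $c_m$. This function is independent of
the stock, the covering, and the sets $\bar U$.
\end{lemma}

\begin{proof}
Apply Theorem \ref{theo:gaifman}. Let $r$, $s$ and $q$ bound the radii, the
numbers of witnesses, and the quantifier ranks of the local formulas. Put
$m=r+1$ and $n=\max\{4m,q+1,s\}$.

For $j\leq m$, let $N_j(v)$ be the union of the pieces at distance less than
$2j$ from $v$ in $\hat H$, expanded by $\lambda^{-1}\bar U$. For $j=0$ this
is just the point $v$, without $\sigma$-facts. If $Y$ is a piece containing
$v$, let $N_j(v;Y)$ be obtained by omitting $Y$ and everything reached
through it. By the girth condition these structures are trees of pieces. We
claim that the rank $q$ types of $v$ in $N_j(v)$ and in $N_j(v;Y)$ are given
by one fixed function of $c_j(\lambda(v))$.

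This is clear for $j=0$. The structure $N_{j+1}(v)$ is a union of branches
which meet only in $v$. Each branch is a piece $Y$ with $N_j(w;Y)$ attached
at each of its points $w\neq v$. The type of $v$ in the branch is determined
by $\tp_q(Y,c_j\circ\lambda,v)$. Indeed, in the Ehrenfeucht--Fra\"\i ss\'e
game between two branches, a move in the part attached at $w$ is answered by
first playing $w$ in the game between the coloured pieces. This gives a
point $w'$ of the same colour, and the move is then answered in the part
attached at $w'$ by the induction hypothesis. So $c_{j+1}(\lambda(v))$
determines the set of types of branches at $v$. By (Pi), each of these types
occurs at least $q$ times, even if one branch is omitted. The set of types
therefore determines the type of the union, which proves the claim.

The balls of radius $r$ around $v$ in the patchwork and in $N_m(v)$
coincide. Hence $c_m(\lambda(v))$ determines which of the local formulas
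hold at $v$. Since each label occurs in at least $s$ components, a local
formula has the required distant witnesses as soon as it has one witness,
and this is determined by the range of $c_m$.
\qed
\end{proof}

The formulas produced by Lemma \ref{lem:types} will be monotonic but need
not be positive. This is repaired by a version of Lyndon's theorem.

\begin{lemma}\label{lem:lyndon}
A UN formula $\theta(x,\bar U)$ which is monotonic in $\bar U$ on finite
structures is equivalent to a UN formula which is positive in $\bar U$.
\end{lemma}

\begin{proof}
A failure of monotonicity is expressed by a UN sentence with two copies of
$\bar U$. By Theorem \ref{theo:fmp}, $\theta$ is thus monotonic on all
structures. Let $\Pi$ be the set of UN formulas which are positive in $\bar
U$. For structures $A,B$ interpreting $\sigma$ and $\bar U$, let $Z$ be the
set of pairs $(u,v)$ such that every formula in $\Pi$ true of $u$ in $A$ is
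true of $v$ in $B$. By compactness, it suffices to show that $\theta(a)$ and
$(a,b)\in Z$ imply $\theta(b)$ whenever $A$ and $B$ are $\omega$-saturated.

Let $(u,v)\in Z$, and let $\gamma$ be a conjunction of $\sigma$-atoms. If
$A\models\gamma(u,\bar u)$, then there is $\bar v$ with
$B\models\gamma(v,\bar v)$ and $(u_i,v_i)\in Z$ for all $i$. This follows by
saturation, because $\exists\bar y(\gamma\wedge\bigwedge_i\chi_i(y_i))$ is
in $\Pi$ whenever the $\chi_i$ are. In the same way every $\bar v$ with
$B\models\gamma(v,\bar v)$ has a matching $\bar u$, because
$\lnot\exists\bar y(\gamma\wedge\bigwedge_i\lnot\chi_i(y_i))$ is in $\Pi$.

Regard $Z$ as an induced substructure of the product of the $\sigma$-reducts
of $A$ and $B$. By induction on formulas, each projection preserves and
reflects all UN formulas if $\bar U$ is pulled back along that projection.
The pullback from $A$ is contained in the pullback from $B$, since
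$U_i(x)\in\Pi$. Monotonicity of $\theta$ on $Z$ at the element $(a,b)$
now gives the claim.
\qed
\end{proof}

\begin{proposition}\label{prop:unary}
Every preserved query which is definable in MLFP is defined by an MLFP
sentence whose steps are UN formulas.
\end{proposition}

\begin{proof}
Let $\varphi$ define the query, and apply Lemma \ref{lem:types} to its
steps. Let $d$ be the maximum of $q+1$ and the arities in $\sigma$.

In an $n$-patchwork, each step maps preimages under $\lambda$ to a preimage,
and so induces a monotonic operator on subsets of $V$. Fixed points in a
finite structure are reached by iteration from the empty or the full set. By
induction on $\varphi$, they are therefore the preimages of the
corresponding fixed points of the induced operators. In particular, all
$n$-patchworks of a stock $\cF$ agree on $\varphi$, and we may speak of
$\cF$ \emph{satisfying} $\varphi$. We record two facts.
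\begin{enumerate}[(1)]
\item If $X\equiv_{q+1}X'$, with the labels as unary predicates, then
$\{X\}$ and $\{X'\}$ agree on $\varphi$. Indeed, they yield the same
colourings $c_j$ for every $\bar U$, and hence the same operators.
\item If $\cF$ satisfies $\varphi$ and each of its members has a
label-preserving homomorphism to a member of $\cF'$, then $\cF'$ satisfies
$\varphi$. This follows from (Piii) and preservation.
\end{enumerate}

For a finite structure $A$, consider all structures of tree-depth at most
$d$ which are labelled by a homomorphism to $A$. Let $\cF_A$ contain one
from each $\equiv_{q+1}$-class. Every element of $A$ occurs as a label. We
claim that
\begin{equation}\tag{$*$}
A\models\varphi\quad\text{if and only if}\quad\cF_A\text{ satisfies }\varphi.
\end{equation}
The implication from right to left follows from (Pii) and preservation.

Suppose that $A\models\varphi$. Extend $\sigma$ by one unary label predicate
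for each $a\in A$. For a finite structure $X$ over this signature, let
$X^\circ$ be the part induced on the elements which carry a label. Call $X$
\emph{proper} if no element has two labels and the labelling is a
homomorphism from $X^\circ$ to $A$. Let $\cK$ consist of all improper $X$,
and of those proper $X$ for which $X^\circ$ is nonempty and $\{X^\circ\}$
satisfies $\varphi$.

Being improper is preserved under homomorphisms and is expressible with
quantifier rank $d$. So $\cK$ is closed under $\equiv_d$ by (1), and
preserved by (2). The structure $A$, labelled by the identity, is proper. It
belongs to $\cK$, because its patchworks contain a copy of $A$. By Theorem
\ref{theo:rossman} it receives a homomorphism from some $D\in\cK$ of
tree-depth at most $d$. This $D$ is proper, so $\{D^\circ\}$ satisfies
$\varphi$. By (1) and (2), $\cF_A$ satisfies $\varphi$ as well. This proves
$(*)$.

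We next show that, for the stock $\cF_A$, each colour class of $c_j$ is
defined in $(A,\bar U)$ by a UN formula which is independent of $A$. For
$j=0$ this is clear. A type $\tau$ belongs to $c_{j+1}(a)$ exactly if some
coloured structure of tree-depth at most $d$, with an element $x$ of type
$\tau$, has a homomorphism to $(A,c_j)$ sending $x$ to $a$. This is a
disjunction of conjunctive queries of rank at most $d$ over a fixed finite
signature, hence equivalent to a finite such disjunction. Substituting the
definitions of the colours of $c_j$ gives a UN formula, and Boolean
combinations of these define the colours of $c_{j+1}$.

By Lemma \ref{lem:types}, the operator which a step $\theta$ induces for
$\cF_A$ is thus defined on all finite $A$ by one UN formula $\theta^*$. It
is monotonic on finite structures, so by Lemma \ref{lem:lyndon} we may take
it to be positive. Replace each step $\theta$ of $\varphi$ by $\theta^*$.
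The new sentence holds in $A$ exactly if $\cF_A$ satisfies $\varphi$, and
$(*)$ completes the proof.
\qed
\end{proof}

\section{Least and Greatest Fixed Points Suffice}\label{sec:main}

Fix an MLFP sentence $\psi$ whose steps are UN formulas. We first rewrite it
as a system of definitions. Push all negations inwards, split each block of
quantifiers according to the connected components of its conjunction
$\gamma$, and name each subformula by a predicate of arity at most one. The
whole sentence is named $\goal$. Every predicate then has a \emph{defining
formula} of one of two forms, with free variable $x$ if the predicate is
unary.
\begin{enumerate}[(Di)]
\item $\exists\bar y\,(\gamma\wedge B_1\wedge\dots\wedge B_m)$.
\item $\forall\bar y\,(\gamma\rightarrow B_1\vee\dots\vee B_m)$.
\end{enumerate}
Here the $B_j$ are atoms with the new predicates, and $\gamma$ is a
conjunction of $\sigma$-atoms which connects all the variables, including
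$x$ in the unary case. Conjunctions and disjunctions are the cases in which
$\bar y$ and $\gamma$ are empty. Predicates of form (Di) are called
\emph{existential}. Let $k$ bound the number of variables in a defining
formula. To keep certain structures nonempty, we assume that $\goal$ is a
conjunction one of whose conjuncts is a nullary predicate defined by
$\exists y\,\top$.

Predicates naming least fixed points receive odd priorities, and those
naming greatest fixed points receive even ones, with larger priorities for
outer fixed points. All other predicates have priority $0$.

\begin{definition}\label{def:just}
A \emph{justification} on a structure is a directed graph $J$ on a set of
ground atoms containing $\goal$, such that the defining formula of each
vertex holds when exactly its successors are taken to be true. For odd $i$,
write $\beta\prec_i\alpha$ if $\alpha$ and $\beta$ have priority $i$, and
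there is a path of positive length from $\alpha$ to $\beta$ on which all
priorities are at most $i$. We call $J$ \emph{sound} if every $\prec_i$ is
irreflexive and has no infinite chain.
\end{definition}

A finite structure satisfies $\psi$ if and only if it has a sound
justification. This is the correctness of the model-checking game together
with the positional determinacy of parity games \cite{EJ91,Gra07}. On
infinite structures soundness is a stronger requirement than the winning
condition, since it also excludes infinite ascending chains. The next two
lemmas show that on regular trees it is strong enough to yield finite
models.

\begin{lemma}\label{lem:clique}
Let $R$ be a symmetric relation which is MSO-definable in a regular tree. If
$R$ has arbitrarily large finite cliques, then it has an infinite clique.
\end{lemma}

\begin{proof}
Take $h$ from Theorem \ref{theo:rabin}(ii). Given a large clique, let $w_1$
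be the longest common prefix of its members, and choose a letter $\delta$
such that as many members as possible extend $w_1\delta$. Pick a member
$x_1=w_1u_1$ which does not extend $w_1\delta$, and continue with the
members which do. This produces arbitrarily long sequences of clique members
$x_i=w_iu_i$ such that, for $i<j$, we have $w_j=w_iz_{ij}$, where $z_{ij}$
is nonempty and has no common first letter with $u_i$.

By Ramsey's theorem there are $i<j<l$ with $h(u_j)=h(u_l)$ and
$h(z_{ij})=h(z_{jl})=h(z_{il})=e$. Then $e^2=e$ and $h(w_j)e=h(w_j)$. Put
$y_a=w_jz_{jl}^{\,a}u_j$ for $a\geq 0$. For $a<b$, splitting $(y_a,y_b)$ at
the longest common prefix gives the values $h(w_j)$, $h(u_j)$ and
$e\,h(u_j)$. The pair $(x_j,x_l)$ gives the same values, so $R(y_a,y_b)$
holds.
\qed
\end{proof}

\begin{lemma}\label{lem:finite}
Let $S$ have a sound justification in which the chains of all $\prec_i$ are
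of bounded size, and let $S\to A$ with $A$ finite. Then there is a finite
$B\models\psi$ with $B\to A$.
\end{lemma}

\begin{proof}
We define a level mapping on the justification $J$. For odd $i$, let
$l_i(\alpha)$ be the largest number of atoms of priority $i$ on a path which
starts at $\alpha$ and has all priorities at most $i$. If
$\Omega(\alpha)>i$, let $l_i(\alpha)=0$. The vector $l(\alpha)$ of these
numbers takes only finitely many values, and each edge from $\alpha$ to
$\beta$ satisfies the following condition.
\begin{enumerate}
\item[(L)] $l_i(\alpha)\geq l_i(\beta)$ for all odd $i\geq\Omega(\alpha)$,
with strict inequality if $i=\Omega(\alpha)$.
\end{enumerate}

Introduce unary predicates which record the level of each unary atom in $J$,
and a unary predicate for each element of $A$. Keep the nullary atoms of $J$
and their levels fixed. Each of the following statements is then a UN
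sentence.
\begin{enumerate}[(a)]
\item Each unary atom has at most one level.
\item If an atom $\alpha$ has a level, then its defining formula holds when
the true atoms are those $\beta$ which have a level satisfying (L).
\item Each element is labelled by exactly one element of $A$, and the
labelling is a homomorphism.
\end{enumerate}
They hold in an expansion of $S$, so by Theorem \ref{theo:fmp} they have a
finite model $B$. By (c) we have $B\to A$. On the atoms over $B$ which have
a level, draw an edge whenever (L) holds. By (b) this is a justification. It
is sound, because $\beta\prec_i\alpha$ implies $l_i(\beta)<l_i(\alpha)$.
\qed
\end{proof}

We now describe structures by trees. Let $\Delta$ be the set of pairs
$(e,y)$, where $e$ is an existential predicate and $y$ is a quantified
variable of its defining formula. Write $\gamma_e$ for the conjunction of
$\sigma$-atoms in that formula. Consider trees $t$ which are labelled by
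sets of existential predicates. The root is \emph{active}. A predicate $e$
is \emph{expanded} at an active node $w$ if $e\in t(w)$, and $e$ is nullary
if $w$ is the root and unary otherwise. In this case the nodes $w(e,y)$ are
active too.

The structure $S(t)$ consists of the active nodes other than the root. For
each $e$ expanded at $w$ it contains the atoms of $\gamma_e$, with $w$ in
place of $x$ and $w(e,y)$ in place of $y$. We only consider trees for which
$S(t)$ is nonempty. Clearly $S(t)$ is MSO-definable in $t$.

\begin{lemma}\label{lem:automaton}
For every MSO-definable set $\cL$ of such trees there is a prioritized
monadic program which defines the query
$$\{A\mid S(t)\to A\text{ for some }t\in\cL\}.$$
If $S(t)$ is finite for all $t\in\cL$, then the least model of the program
defines the same query.
\end{lemma}

\begin{proof}
Take a parity automaton for $\cL$, and delete the states from which no tree
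is accepted. For each state $s$ introduce a unary predicate $p_s$ with the
priority of $s$. For each transition which reads a label $E$ in state $s$
and sends the state $s_\delta$ in direction $\delta$, take the clause
$$p_s(x)\gets\bigwedge_{e\in E\text{ unary}}
\Bigl(\gamma_e\wedge\bigwedge_{y}p_{s_{(e,y)}}(y)\Bigr).$$
Here $y$ runs through the quantified variables of $e$, which are renamed
apart for different $e$. If $s$ is the initial state, add the analogous
clause with head $\goal$, using the nullary $e\in E$.

An accepting run on $t$ and a homomorphism $S(t)\to A$ yield a proof tree
for $\goal$ which satisfies the parity condition. Conversely, such a proof
tree specifies labels, transitions and a homomorphism on the active nodes.
The labelling and the run can be completed at the inactive nodes, because
every remaining state accepts some tree.

If all $S(t)$ with $t\in\cL$ are finite, this correspondence shows that
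every proof tree for $\goal$ which satisfies the parity condition is finite.
Finite proof trees satisfy the condition trivially.
\qed
\end{proof}

Call a justification on $S(t)$ \emph{local} if an edge between two unary
atoms occurs only when their elements are at distance at most $k$. Such
elements are at distance at most $2k$ in the tree, so each can be addressed
from the other in one of finitely many ways. An edge between a nullary and a
unary atom can be recorded at the element of the latter, and the remaining
data at the root. So a local justification is coded by finitely many
additional labels. Given the code, the relations $\prec_i$ and soundness are
MSO-definable, since finiteness of a set of nodes is. Hence the set
$\cL_\psi$ of all $t$ for which $S(t)$ has a sound local justification is
MSO-definable.

\begin{proposition}\label{prop:trees}
Let $A$ be a finite structure. Then the following hold.
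\begin{enumerate}[(i)]
\item If $A\models\psi$, then there is $t\in\cL_\psi$ with $S(t)\to A$.
Moreover, there is a UN sentence $\zeta$ with additional unary predicates
such that an arbitrary structure $M$ expands to a model of $\zeta$ if and
only if $S(t)\to M$.
\item If $S(t)\to A$ for some $t\in\cL_\psi$, then $B\to A$ for some finite
$B\models\psi$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $J$ be a sound justification on $A$. For each existential atom in
$J$, fix witnesses for $\bar y$ which satisfy $\gamma$ and for which all the
$B_j$ are successors of the atom. We define $t$ and a homomorphism
$g:S(t)\to A$ from the root downwards. At the root, expand the nullary
existential predicates in $J$. At an element $w$, expand those $e$ for which
$e(g(w))$ is in $J$. Map each new node to the corresponding witness.

Let $J'$ consist of the atoms over $S(t)$ whose images under $g$ are in $J$.
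Draw an edge whenever there is an edge between the images and locality
permits it. The existential atoms of $J'$ are satisfied by construction. For
an atom of form (Dii), a match of $\gamma$ in $S(t)$ is mapped to a match in
$A$, so the image of some $B_j$ is a successor in $J$. Since $\gamma$ is
connected, locality permits the corresponding edge in $J'$. So $J'$ is a
local justification. It is sound, because $g$ preserves the relations
$\prec_i$, and these are finite strict orders in $J$.

For $\zeta$ use a predicate $V_a$ for each $a\in A$. For every existential
atom $e(a)$ in $J$, with witnesses $a_y$, take the conjunct
$$\forall x\,\Bigl(V_a(x)\rightarrow\exists\bar y\,
\bigl(\gamma_e\wedge\textstyle\bigwedge_y V_{a_y}(y)\bigr)\Bigr).$$
For every nullary existential atom in $J$, take just the existential part.
If $M\models\zeta$, then a homomorphism from $S(t)$ which sends each $w$
into $V_{g(w)}$ can be chosen from the root downwards. Conversely, given
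$f:S(t)\to M$, put $V_a=f(g^{-1}(a))$.

(ii) Consider the trees which code some $t$, a sound local justification on
$S(t)$, and a homomorphism $S(t)\to A$. They form a nonempty MSO-definable
set, so by Theorem \ref{theo:rabin}(i) one of them is regular. Suppose that
in this tree some $\prec_i$ had arbitrarily large chains. Then it would have
such chains consisting of atoms with one fixed unary predicate. Lemma
\ref{lem:clique}, applied to comparability of these atoms, would give an
infinite chain, contrary to soundness. So Lemma \ref{lem:finite} applies.
\qed
\end{proof}

\begin{theorem}\label{theo:main}
For a query $Q$ on finite structures, the following are equivalent.
\begin{enumerate}[(i)]
\item $Q$ is preserved under homomorphisms and is definable in monadic
fixed-point logic without parameters.
\item $Q$ is defined by a prioritized monadic program.
\end{enumerate}
\end{theorem}

\begin{proof}
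If (ii) holds, then $Q$ is definable in MLFP, and it is preserved because
homomorphisms map proof trees to proof trees. Assume (i). By Proposition
\ref{prop:unary}, $Q$ is defined by a sentence $\psi$ whose steps are UN
formulas. By Proposition \ref{prop:trees} and preservation, $A\in Q$ if and
only if $S(t)\to A$ for some $t\in\cL_\psi$. Now apply Lemma
\ref{lem:automaton}.
\qed
\end{proof}

\section{The Well-Founded Semantics}\label{sec:wf}

Theorem \ref{theo:main} applies equally to the well-founded and to the maxwf
semantics. We now show that for the former no greatest fixed points are
needed. Call a monadic normal program \emph{simple} if it contains no
equality and each of its negative literals has at most one variable. The
first lemma follows the idea of \cite{FV03}.

\begin{lemma}\label{lem:simple}
If a monadic normal program defines a preserved query under the well-founded
semantics, then some simple program defines the same query.
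\end{lemma}

\begin{proof}
Remove positive equalities by substitution. Delete the clauses which contain
$y\neq y$, or which contain a $\sigma$-atom together with its negation. Call
the result $P$. Let $P'$ arise from $P$ by dropping all inequalities and all
negated $\sigma$-atoms with at least two different variables.

Given $A$, form a stock as follows. It contains $A$, labelled by the
identity. For each clause with variables, it also contains the structure
which the positive $\sigma$-atoms define on the variables of the clause,
labelled by any of its homomorphisms to $A$. Let $M$ be a $4$-patchwork of
this stock. Then $A\to M\to A$, and each point satisfies the same
$\sigma$-atoms in one variable as its label.

Applying $\lambda$ to a clause instance of $P$ whose extensional literals
hold in $M$ gives one of $P'$ whose extensional literals hold in $A$.
Conversely, by (Pi), every such instance of $P'$ lifts to a piece for that
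clause, with any prescribed lift of the head. In this piece distinct
variables are distinct points. The dropped negated atoms hold as well, since
no other piece contains two of these points. Hence
$$T_P(\lambda^{-1}I,\lambda^{-1}J)=\lambda^{-1}T_{P'}(I,J),$$
where $\lambda$ fixes nullary atoms. So $\goal$ is true for $P'$ on $A$ if
and only if it is true for $P$ on $M$. By preservation, this is the case if
and only if it is true for $P$ on $A$.
\qed
\end{proof}

The next lemma is where the preference for falsehood enters. To certify that
$\goal$ is not true, one needs levels only for derivations, and derivations
can be shortened by enlarging the structure.

\begin{lemma}\label{lem:bounded}
Let a simple program $P$ define $Q$ under the well-founded semantics. There
is a UN sentence $\xi$, with additional predicates of arity at most one,
such that no finite model of $\xi$ is in $Q$, and every finite $B\notin Q$
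has a homomorphism to a model of $\xi$.
\end{lemma}

\begin{proof}
For a number $N$ to be chosen below, $\xi$ speaks about sets
$L,G_1,\dots,G_N$ of intensional atoms. With $G_0=\emptyset$, it states that
$$\goal\notin L,\qquad T_P(L,G_N)\subseteq L,\qquad
G_{i+1}\subseteq T_P(G_i,L)\quad(0\leq i<N).$$
As $P$ is simple, this is a UN sentence. In a finite model we have
$G_N\subseteq\GL_P(L)$ and $\GL_P(G_N)\subseteq L$. So $\GL_P^2(L)\subseteq
L$, hence $\lfp(\GL_P^2)\subseteq L$, and $\goal$ is not true.

Now let $B\notin Q$, and expand $B$ by $L=\lfp(\GL_P^2)$ and $G=\GL_P(L)$.
Then $\GL_P(G)=L$. Let $k\geq 2$ bound the number of variables in a clause.
Call a homomorphism \emph{strict} if it preserves all literals in one
variable, including those for $L$ and $G$. The \emph{profile} of $b\in B$ is
the set of isomorphism types of pointed structures with at most $k$ elements
which have a strict homomorphism to $(B,b)$. The number of profiles is
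bounded in terms of $P$.

Label $B$ by profiles, and let $M$ be a $2k$-patchwork of $\{B\}$. Then
$B\to M$. A profile determines all literals in one variable. So $L$ and $G$
carry over to $M$, with nullary atoms unchanged, and each piece is a strict
copy of $B$.

We claim that every substructure $C$ of $M$ with at most $k$ points has a
strict homomorphism to $B$. By the girth condition, the points of $C$ and
the pieces containing at least two of them form a forest in $\hat H$. Root
each of its trees at a point. We show from the leaves upwards that the part
of $C$ at or below a point $w$ maps strictly to $B$, with $w$ sent to any
prescribed element $b$ of profile $\lambda(w)$.

For a leaf this is clear. Let $Y$ be a piece directly below $w$. Send the
points of $C$ in $Y$ to the elements of $B$ of which they are copies, and
extend this map downwards by the induction hypothesis. It sends $w$ to an
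element with the same profile as $b$. So the same part of $C$ also has a
strict homomorphism which sends $w$ to $b$. Combining these maps over all
$Y$ proves the claim. Consequently, a clause instance violating
$T_P(L,G)\subseteq L$ in $M$ would give one in $B$, and there is none.

It remains to define the $G_i$. The \emph{kind} of a unary atom consists of
its predicate and the profile of its argument, and a nullary atom is its own
kind. Let $N$ bound the number of kinds. Order the kinds occurring in $G$ by
the first stage at which an atom of that kind appears in the iteration of
$T_P(\cdot,L)$ on $B$, breaking ties arbitrarily. Let $G_i$ consist of the
atoms over $M$ of the first $i$ kinds. Then $G_N=G$.

Let $\alpha\in G_{i+1}$. By (Pi), in some piece $\alpha$ is the copy of an
earliest atom of its kind. That atom is derived in $B$ by a clause instance
whose positive intensional body atoms appear at earlier stages, and hence
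are of earlier kinds. The copy of this instance shows that $\alpha\in
T_P(G_i,L)$. So $M$ expands to a model of $\xi$.
\qed
\end{proof}

\begin{theorem}\label{theo:wf}
Let a query $Q$ on finite structures be defined by a monadic normal program
under the well-founded semantics. Then $Q$ is preserved under homomorphisms
if and only if it is defined by the least model of a monadic definite
program.
\end{theorem}

\begin{proof}
Definite programs define preserved queries. For the converse, choose $\psi$
for $Q$ by Proposition \ref{prop:unary}, and choose $\xi$ by Lemmas
\ref{lem:simple} and \ref{lem:bounded}. Let $\cL$ be the MSO-definable set
of trees $t$ for which $S(t)$ is finite and belongs to $Q$. By Lemma
\ref{lem:automaton} and preservation, it suffices to show that every $A\in
Q$ receives a homomorphism from some $S(t)$ with $t\in\cL$.

Take $t$ and $\zeta$ for $A$ from Proposition \ref{prop:trees}(i). For
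$j\geq 1$, let $t_j$ be obtained from $t$ by emptying all labels at depth
$j$ or more. The structures $S(t_j)$ are finite and map to $A$, and they
form an increasing chain with union $S(t)$. Suppose that none of them is in
$Q$. Then each has a homomorphism to a model of $\xi$. By compactness, so
does $S(t)$, and hence $\xi\wedge\zeta$ is satisfiable. After fixing the
values of the nullary predicates, Theorem \ref{theo:fmp} yields a finite
model $B$.

Since $B\models\xi$, we have $B\notin Q$. Since $B\models\zeta$, we have
$S(t)\to B$, and so $B\in Q$ by Proposition \ref{prop:trees}(ii) and
preservation. This contradiction shows that some $t_j$ belongs to $\cL$.
\qed
\end{proof}

In the following examples, the \emph{expansion} of a proof tree is the
structure formed by the $\sigma$-atoms of its clauses, with fresh elements
for the variables which do not occur in the head. For a monadic program the
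clause copies are glued together like a tree at single elements, so each
cycle of the expansion lies within one copy. The first example shows that
for the maxwf semantics neither least nor greatest models suffice.

\begin{example}\label{bsp:maxwf}
(a) The clauses $p(x)\gets e(x,y),p(y)$ and $\goal\gets p(x)$ define, under
the maxwf semantics, the class of digraphs with a directed cycle. Suppose
that the least model of a monadic definite program defined this query. Take
a finite proof tree on a directed cycle whose length exceeds the number of
variables in any clause. Its expansion is acyclic, and $\goal$ is derivable
on it, which is a contradiction.

(b) Consider the program
\begin{align*}
p(x)&\gets t(x), & p(x)&\gets e(x,y),\lnot n(y),\\
n(x)&\gets\lnot p(x), & \goal&\gets s(x),\lnot n(x).
\end{align*}
It has no positive intensional body atoms, so its maxwf and well-founded
models coincide. It defines the preserved query that some element of $t$ is
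reachable from some element of $s$. Suppose that the greatest supported
model of a definite program defined this query. Let $B$ consist of two
separate loops, one in $s$ and one in $t$. On $B$, the downward iteration
loses $\goal$ after some number $j$ of steps. On a long path from $s$ to
$t$, the atom $\goal$ survives $j$ steps, and this is witnessed by boundedly
many edges. So it still survives when some edge is deleted. The remaining
structure maps to $B$, which is a contradiction.
\end{example}

Theorem \ref{theo:main} also needs greatest fixed points if the definite
program may have predicates of any arity. The greatest supported model of
$p(x)\gets r(x,y,z),p(y),p(z)$ is nonempty exactly if the constraints
$x>y\vee x>z$, for $(x,y,z)\in r$, have no solution in the rationals.
Bodirsky and K\'ara \cite{BK10} proved that this query is not definable by
least models.

\begin{example}\label{bsp:param}
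Parameters cannot be allowed in Theorem \ref{theo:main}. With one parameter,
a monadic fixed point defines the preserved class of non-bipartite graphs.
But for a prioritized monadic program, the expansion of a proof tree on a
long odd cycle is bipartite. So the program would also accept a single
undirected edge.
\end{example}

Finally, priorities do not rescue the result for unrestricted arity. The
argument combines the use of cycles in \cite{DK08} with the use of monotone
circuits in \cite{ACY95,RT16}.

\begin{proposition}\label{prop:arity}
Some preserved query is defined by a normal program under the well-founded
semantics, but by no prioritized program of any arity.
\end{proposition}

\begin{proof}
Take unary relations $s,t$ and binary relations $e,f$. Let $V_i$ be the set
of endpoints of $e$-walks of length $i$ which start in $s$. Let $Q$ hold if
$e$ has a directed cycle, or if there is $n$ such that $V_n$ meets $t$ and
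the bipartite graph
$$\{(i,j)\in\{0,\dots,n\}^2\mid f\text{ meets }V_i\times V_j\}$$
has a perfect matching. This query is preserved.

If $e$ is acyclic, then least fixed-point logic defines the linear preorder
which compares elements by the length of the longest outgoing $e$-path. Its
classes represent all $i$ for which $V_i$ can be nonempty, and the sets
$V_i$ are definable by induction along it. On this ordered set every
polynomial-time property is expressible \cite{Imm86}. So $Q$ is definable in
least fixed-point logic, and hence under the well-founded semantics
\cite{Gel93}.

A fixed prioritized program is evaluated by nested iteration in polynomially
many steps, which yields monotone circuits of polynomial size. When $e$ is a
path from $s$ to $t$, however, $Q$ is the perfect matching problem for $f$,
which has no such circuits \cite{Raz85}.
\qed
\end{proof}

\section{Related Work}\label{sec:related}

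The closest results on finite structures are those of Rossman
\cite{Ros08,Ros25}, of Feder and Vardi \cite{FV03}, and of Dawar and
Kreutzer \cite{DK08}, described in the introduction. We use Rossman's
theorem and do not reprove it. The combination of locally acyclic coverings
with Gaifman's theorem goes back to Otto \cite{Ott04}. What we add in
Section \ref{sec:unary} is the auxiliary class $\cK$, which is first-order
although the sentence defining it is not. Bodirsky, Kn\"auer and Rudolph
\cite{BKR21} characterize by a pebble game those MSO sentences which are
equivalent to Datalog programs. Theorem \ref{theo:wf} identifies a language
in which preservation alone is enough.

For the modal $\mu$-calculus, D'Agostino and Hollenberg \cite{DH00} proved
preservation theorems by means of automata. Benedikt, ten Cate and Vanden
Boom \cite{BCV15} used automata to prove interpolation for the unary
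negation fixed-point logic of \cite{CS13} over arbitrary structures. Lemma
\ref{lem:automaton} is in this tradition. The logics treated there do not
contain full first-order logic. Moreover, unary negation fixed-point logic
lacks the finite model property, so results over arbitrary structures do not
transfer directly to finite ones.

The idea that finite models correspond to trees with bounded ranks, and that
on regular trees boundedness reduces to the absence of infinite paths in
both directions, is due to Boja\'nczyk \cite{Boj02}; see also \cite{BB12}.
Lemmas \ref{lem:clique} and \ref{lem:finite} adapt it to our setting. The
level mappings in condition (L) are a form of the progress measures for
parity games \cite{EJ91,Jur00}. The use of levels for positive body atoms
only, in Lemma \ref{lem:bounded}, follows Fages \cite{Fag94}.

\section{Conclusions and Further Work}

The preference for truth studied in \cite{Hit05} has a definite place in the
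theory. Together with the preference for falsehood, it accounts for
everything that negation contributes to homomorphism-preserved queries in
monadic fixed-point logic without parameters. The two preferences are not
interchangeable, however. On such queries the well-founded semantics of
monadic programs adds nothing to the least model semantics from which it is
built, whereas the maxwf semantics goes beyond the greatest supported model.

Several questions remain. We have not determined how many priorities are
needed for the maxwf semantics, and we give no useful bound on the size of
the definite program. It would be natural to replace monadic predicates by
predicates guarded by input atoms, which would require patchworks glued
along tuples. Finally, a stable model of a patchwork need not be constant on
points with the same label, so a preservation theorem for the stable or the
maximally circular stable semantics will need a further idea.

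\end{document}
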